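# PERFORMANCE GUARANTEES FOR THE WHITTLE INDEX POLICY IN BAYESIAN BANDIT PROBLEMS WITH AVAILABILITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** No index policy is optimal for a discounted bandit whose arms are intermittently available. We prove that, for Bayesian arms, the Whittle index policy nevertheless loses only a constant factor. If availability is independent over time, the policy earns at least half of Whittle's upper bound, whatever the priors, the availability probabilities, the discount factor, and the numbers of arms and plays. If the initial availability is prescribed, its worst-case ratio to the optimal value tends to exactly one half as the discount factor tends to one. For Markov arms with arbitrary nonnegative rewards, the loss is at most logarithmic in the ratio of the largest reward to the policy's value, and this order is attained. Finally, for one play per period, we prove an absolute constant guarantee for Bayesian arms whose availabilities are stationary Markov chains with arbitrarily long and unequal memories.

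## 1. Introduction

A decision maker who experiments with an arm of a bandit gives up reward now in order to use the information later. In the classical problem she can use it whenever she likes, and the Gittins index prices the experiment exactly [4]. If arms come and go, she must wait for the arm to return. By then other arms may be competing for her attention, and the return on the experiment may be lost.

Dayanik, Powell, and Yamazaki [1] studied this situation, motivated by clinical trials in which a medicine may be out of stock or unsuitable for a patient. They derived the Whittle index and showed that no index policy is optimal. They also found numerically that the Whittle index policy does very well for Bernoulli arms with unknown success probabilities. Their results do not bound its loss.

In this paper, we bound the loss for all priors in two cases of their model. The first contains their numerical example of intermittent arms.

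**Problem A.** *In every period, each arm is available with its own fixed probability, independently of everything else. Up to $M$ available arms can be played.*

**Problem B.** *The availabilities of the arms are independent stationary two-state Markov chains with nonnegative autocorrelation. One available arm can be played.*

For Bayesian arms, we show that the Whittle index policy earns at least half of the optimal value in Problem A (Theorem 4.1) and an absolute constant fraction of it in Problem B (Theorem 5.1). We also find the order of the loss in Problem A without the Bayesian assumption (Theorem 4.2).

Whittle [17] proposed his index for general restless bandits; see Niño-Mora [13] for a review. Weber and Weiss [15] proved asymptotic optimality for many arms under a stability condition, while Ghosh et al. [3] showed that indexability alone does not ensure good performance. Guha, Munagala, and Shi [8] obtained a factor of two for a modified index in a different restless class. For arms that are always available, constant factors are known in finite-horizon and budgeted problems [2, 5, 6, 7, 11]. The closest result is the factor $2+\epsilon$ of Guha and Munagala [7] for Bayesian arms. Their policy runs single-arm policies one after another without interruption, which availability constraints do not allow. Mehta et al. [12] extended the indexability results of [1] to hidden states, and Kleinberg et al. [10] bounded regret for sleeping arms. We know of no earlier constant-factor guarantee for the index policy of [1].

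Our proofs start from Whittle's product formula for the classical value function [16] and its interpretation by prevailing charges [14]. In Problem A, a correction of that formula becomes a lower bound on the value of the index policy. In Problem B, we show that the unpaid returns on experiments move to ever higher index levels, where they can be collected with little competition.

Section 2 describes the model, and Section 3 gives the index and the upper bound. Sections 4 and 5 treat Problems A and B, and Section 6 concludes. The proofs are in the appendix.

## 2. Model

There are $N$ arms. Arm $n$ has a state $X_n(t)$ in a standard Borel space, a transition kernel $P_n$, and a measurable reward $0\le R_n\le\bar R$. When played, it pays $R_n(X_n(t))$ and moves according to $P_n$, independently of the other arms. Otherwise it pays nothing and keeps its state.

Arm $n$ can be played at time $t$ only if $Y_n(t)=1$, and $Y(t)$ is observed before the decision. The processes $Y_n$ are independent Markov chains on $\{0,1\}$, unaffected by states and actions, with
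$$\mathbb P\{Y_n(t+1)=1\mid Y_n(t)=y\}=r_n+\kappa_ny,\qquad r_n>0,\quad \kappa_n\ge0 .$$
Unless stated otherwise they are stationary, so that $\mathbb P\{Y_n(t)=1\}=\theta_n\triangleq r_n/(1-\kappa_n)$. Problem A is the case in which every $\kappa_n=0$. Problem B is the case $M=1$.

Let $0<\gamma<1$ and $\delta\triangleq1-\gamma$. If $R(t)$ is the total reward at time $t$, the value of a policy is
$$\delta\,\mathbb E\sum_{t\ge0}\gamma^tR(t).$$
We write $J^*(x)$ for the optimal value when $X(0)=x$, and $J^*(x,y)$ when also $Y(0)=y$.

**Condition 2.1.** *For every $n$, we have $P_nR_n\le R_n$.*

This holds with equality for Bayesian arms with independent priors, where $X_n$ is the posterior and $R_n$ is the posterior mean reward. It also allows arms that wear out with use.

## 3. The Whittle index and the Lagrangian bound

Fix an arm and drop its subscript. Let $h(y)\triangleq\mathbb E[\sum_{t\ge0}\gamma^tY(t)\mid Y(0)=y]$, and put
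$$h\triangleq h(1),\qquad \beta\triangleq1-1/h,\qquad \ell\triangleq1/(1-\gamma\kappa),\qquad \omega\triangleq\delta h(0).$$
Conditioning on the first step gives
$$h=\ell+h(0),\qquad\omega=\gamma r\ell,\qquad\gamma\,\mathbb E[h(Y(1))\mid Y(0)=y]=h(y)-y. \tag{1}$$
Hence $h>1$ and $\gamma\kappa\le\beta\le\gamma$. By stationarity, $\theta=\delta\,\mathbb Eh(Y(0))=\omega+\theta\delta\ell$. In Problem A, $h-1=\gamma\theta/\delta$.

Let $\xi_0=x,\xi_1,\dots$ be the states of the arm at its successive plays. With suprema over stopping times of $\xi$, define for $w\geq0$
$$W(x)\triangleq\sup_{\tau\ge1}\frac{\mathbb E\sum_{j<\tau}\beta^jR(\xi_j)}{\mathbb E\sum_{j<\tau}\beta^j},\qquad v(x,w)\triangleq(1-\beta)\sup_{\tau\ge0}\mathbb E\sum_{j<\tau}\beta^j(R(\xi_j)-w),$$
$$\tau_w\triangleq\inf\{j\ge0:W(\xi_j)\le w\},\qquad a(x,w)\triangleq1-\mathbb E\beta^{\tau_w}.$$
Thus $W$ is the Gittins index for the discount factor $\beta$. The function $a(x,\cdot)$ is nonincreasing, lies in $[0,1]$, and vanishes on $[W(x),\infty)$. We use three standard facts [4, 16]. The time $\tau_w$ attains $v(x,w)$. Next,
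$$v=\max\{0,c\},\qquad\text{where } c\triangleq(1-\beta)(R-w)+\beta Pv. \tag{2}$$
Finally, $c(x,w)$ has the sign of $W(x)-w$.

**Proposition 3.1.** *We have $v(x,w)=\int_w^\infty a(x,z)\,dz$. With $x$ suppressed,*
$$(h-1)(a(z)-Pa(z))=1-a(z),\qquad z<W, \tag{3}$$
$$(h-1)\int_W^\infty Pa(z)\,dz=W-R. \tag{4}$$
*Under Condition 2.1, we also have*
$$\int_0^Wa(z)\,dz\le R. \tag{5}$$

The product $ha(z)$ is the discounted number of plays that the arm, left alone, would make before its index falls to $z$ or below. By (3) and (4), a play reduces this quantity at levels below $W$ and creates it at levels above $W$.

**Proposition 3.2.** *The Whittle index of an available arm in state $x$ is $W(x)$. For every $\lambda\ge0$,*
$$J^*(x,y)\le M\lambda+\delta\sum_nh_n(y_n)v_n(x_n,\lambda). \tag{6}$$
*Consequently, with $U(x,z)\triangleq\sum_n\theta_na_n(x_n,z)$,*
$$J^*(x)\le L(x)\triangleq\min_{\lambda\ge0}\Big\{M\lambda+\sum_n\theta_nv_n(x_n,\lambda)\Big\}=\int_0^\infty\min\{M,U(x,z)\}\,dz. \tag{7}$$

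So $W$ is the index of [1], and $L$ is Whittle's Lagrangian bound. The *Whittle index policy* plays the $M$ available arms of largest index, or all available arms if there are fewer. Ties go to the smaller label. We denote its value by $J^W$.

## 4. The Whittle index policy for Problem A

### 4.1. A factor of two

**Theorem 4.1.** *In Problem A, under Condition 2.1,*
$$J^W(x)\ge\tfrac12L(x)\ge\tfrac12J^*(x)\qquad\text{for every }x.$$

For $M=1$ the proof gives an explicit bound. Take independent $Z_n\ge0$ with $\mathbb P\{Z_n>z\}=\theta_na_n(x_n,z)$, and let $Z_{(1)}\ge Z_{(2)}$ be the two largest. If every $\theta_n=1$, Whittle's formula [16] says that $J^*=\mathbb EZ_{(1)}$. For arbitrary $\theta_n$, we obtain
$$\mathbb E\big[Z_{(1)}-\tfrac12Z_{(2)}\big]\le J^W\le J^*\le2\,\mathbb E\big[Z_{(1)}-\tfrac12Z_{(2)}\big].$$

**Remark 4.1.** No policy can guarantee more than $(1-1/e)L$. To see this, take $M=1$ and many arms that always pay one, with $\theta_n=1/N$.

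**Remark 4.2.** The Gittins index policy, the benchmark in [1], has no constant guarantee. Let $M=1$, and let one arm be always available and pay $1/2$. Add $N$ arms with $\theta_n=N^{-1/2}$, each of which always pays one with prior probability $\delta$ and always pays zero otherwise. Their Gittins index for the discount factor $\gamma$ is $1/(1+\gamma)>1/2$. As $N\to\infty$, the policy plays an untried arm in any fixed period with probability tending to one. Its value tends to $\delta$, whereas $J^*\ge1/2$.

### 4.2. Prescribed initial availability

**Proposition 4.1.** *Fix $\gamma$. Over all instances of Problem A satisfying Condition 2.1 and all initial states with $J^*(x,y)>0$,*
$$\max\Big\{\frac{1-3\delta}2,\ \frac5{16}\Big\}\le\inf\frac{J^W(x,y)}{J^*(x,y)}\le\frac1{1+\gamma}.$$
*In particular, the worst-case ratio tends to $1/2$ as $\gamma\nearrow1$.*

### 4.3. Arms with arbitrary rewards

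**Theorem 4.2.** *In Problem A, without Condition 2.1,*
$$J^*(x)\le L(x)\le44\,J^W(x)\ln\frac{eM\bar R}{J^W(x)},$$
*where the right side is read as zero if $J^W(x)=0$. There are instances with $J^*/J^W$ arbitrarily large in which $J^*\ge\frac1{16}J^W\ln(eM\bar R/J^W)$.*

## 5. The Whittle index policy for Problem B

When availability has memory, an arm's state becomes correlated with the availability of all the arms. Moreover, different arms may evolve on very different time scales. The one-period argument for Problem A no longer applies, but the loss remains bounded.

**Theorem 5.1.** *There is an absolute constant $c_0>0$ such that, in Problem B under Condition 2.1,*
$$J^W(x)\ge c_0L(x)\ge c_0J^*(x)\qquad\text{for every }x.$$

The constant does not depend on $N$, $\gamma$, the priors, or the parameters $r_n$ and $\kappa_n$. The value of $c_0$ given by the proof is very small.

The proof studies a function $B(w)$, which adds the rewards collected to the surplus that the arms still hold above the index level $w$. We show that $B(w)$ decays no faster than $w^{-1/2}$. We also show that the surplus which the policy fails to collect decays at least as fast as $w^{-1}$. These rates are compatible only if the rewards are a fixed fraction of $L$.

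## 6. Conclusion

For Bayesian arms, the Whittle index policy is within a factor of two of optimal under independent availability. With one play per period, it is within an absolute constant factor under stationary Markov availability.

We have not determined the best constant for a stationary start. Relative to $L$, it lies between $1/2$ and $1-1/e$ in Problem A. We have also not treated multiple plays or a prescribed start in Problem B, availability that depends on states or actions, or the repair problem of [1].

## Appendix A. Proofs

### A.1. Proofs of Propositions 3.1 and 3.2

The function $v(x,\cdot)$ is a supremum of affine functions, and the one attaining it at $w$ has slope $-a(x,w)$. It vanishes for $w\ge\bar R$, which gives the integral formula. For $z<W$ we have $a=1-\beta+\beta Pa$, which is (3). Equation (4) is $c(x,W(x))=0$. Under Condition 2.1, $v(x,0)=(1-\beta)\sum_j\beta^jP^jR(x)\le R(x)$, which is (5).

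A subsidy $w$ for resting is equivalent to a charge $w$ for playing. With continuation value $h(y)v(x,w)$, resting yields $(h(y)-y)v$ by (1), and playing yields $R-w+(h-1)Pv=hc$. By (2), $h(y)v(x,w)$ solves the Bellman equation. Playing is strictly better exactly when $c>0$, that is, when $w<W(x)$. Hence $W$ is the Whittle index.

Charging $\lambda$ for each play and refunding $M\lambda$ in each period gives (6). Averaging over $y$ gives the bound $M\lambda+\int_\lambda^\infty U$. This is smallest where the nonincreasing function $U$ crosses $M$, which proves (7). ∎

### A.2. Proof of Theorem 4.1

Let $H:[0,1]^N\to\mathbb R$ be affine in each coordinate, with $H(0)=0$. Write its partial derivatives as $\partial_nH=\theta_nm_n$, and define the bounded function
$$\Phi(x)\triangleq\int_0^\infty H\big(a_1(x_1,z),\dots,a_N(x_N,z)\big)\,dz .$$
Fix $x$ and relabel the arms in order of priority, so that $W_1\ge\dots\ge W_N$. For a set $S$ of arms, let $a^{S,n}(z)$ be the vector $(a_k(z))_k$ with $a_k$ replaced by $P_ka_k$ for $k\in S$, $k<n$. If $z<W_n$, these replacements lower the coordinates, by (3).

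**Lemma A.1.** *Suppose that, for each $n$, a function $\mu_n\le1$ depends only on the first $n-1$ coordinates and is nonincreasing in each. Suppose also that $m_n\ge\mu_n$ wherever all coordinates after the $n$th vanish. Let $\chi=0$, or let $\chi=1$ and assume Condition 2.1. If $S$ is played and $x'$ is the next state, then*
$$\delta\sum_{n\in S}R_n+\gamma\,\mathbb E\Phi(x')\ge\gamma\Phi(x)+\delta\int_0^\infty\Gamma(z)\,dz,$$
*where, with $a_n=a_n(z)$ and with $\mu_n,m_n$ evaluated at $a^{S,n}(z)$,*
$$\Gamma(z)\triangleq\sum_{n\in S:\,W_n>z}\big[\chi a_n+(1-\chi a_n)\mu_n-(1-a_n)m_n\big].$$

*Proof.* The arms move independently and $H$ is affine in each coordinate. Replacing the coordinates one at a time gives
$$\frac\gamma\delta\big(\mathbb E\Phi(x')-\Phi(x)\big)=\sum_{n\in S}(h_n-1)\int_0^\infty m_n(a^{S,n}(z))\,(P_na_n-a_n)(z)\,dz .$$
By (3), the levels $z<W_n$ contribute $-\int_0^{W_n}(1-a_n)m_n\,dz$ to the $n$th term.

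The map $z\mapsto\mu_n(a^{S,n}(z))$ is nondecreasing. Let $\mu$ be its value at $W_n$. For $z\ge W_n$ the coordinates after the $n$th vanish, so $m_n\ge\mu$. By (4), these levels contribute at least $\mu(W_n-R_n)$. Finally, by (5) or by $R_n\geq 0$,
$$R_n+\mu(W_n-R_n)\ge\int_0^{W_n}[\mu+(1-\mu)\chi a_n]\,dz\ge\int_0^{W_n}[\chi a_n+(1-\chi a_n)\mu_n]\,dz .\qquad∎$$

For $q\in[0,1]^N$, let $K$ be a sum of independent Bernoulli$(q_n)$ variables, and put
$$F(q)\triangleq\mathbb P\{K=1\}+\tfrac12\mathbb P\{K\ge2\},\qquad s_n\triangleq\prod_{k<n}(1-q_k).$$
Take $H(a)=MF(q)$ with $q_n=\theta_na_n/M$. Since $\mathbb P\{K=1\}\ge\mathbb P\{K=0\}\sum_nq_n$, we have
$$2F(q)=\mathbb P\{K\ge1\}+\mathbb P\{K=1\}\ge\min\Big\{1,\sum_nq_n\Big\}. \tag{8}$$
Thus $\Phi\ge L/2$, and it suffices to prove $J^W\ge\Phi$.

If $K_{-n}$ omits the $n$th summand, then $m_n=\mathbb P\{K_{-n}=0\}-\frac12\mathbb P\{K_{-n}=1\}$. Hence Lemma A.1 applies with $\mu_n=(3s_n-1)/2$ and $\chi=1$. Put $d_n\triangleq1-\mu_n+m_n$, regarded as a function of $q$.

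**Lemma A.2.** *If $\tilde q_k\le q_k$ for $k<n$ and $\tilde q_k=q_k$ for $k\ge n$, then $s_{n+1}(q)\,d_n(\tilde q)\le1-F(q)$.*

*Proof.* First let $\tilde q=q$. Both sides are affine in each of $q_n,\dots,q_N$, so we may take these in $\{0,1\}$. If $q_n=1$, the left side is zero. Let $q_n=0$ and $s=s_n$, and let $p$ be the probability of exactly one success among the first $n-1$ variables. If $j$ of the later coordinates equal one, then
$$2(1-F-sd_n)=\begin{cases}(1+s-p)-s(3-s-p)=(1-s)(1-s-p),&j=0,\\ (1-s)-s(3-4s)=(1-2s)^2,&j=1,\\ 1-3s(1-s),&j\ge2.\end{cases}$$
All three expressions are nonnegative.

In general, write $q_k=\alpha_k\tilde q_k+1-\alpha_k$ with $\alpha_k\in[0,1]$, and let $\alpha=\prod_{k<n}\alpha_k$. Then $s_{n+1}(q)=\alpha s_{n+1}(\tilde q)$. Also $1-F(q)\ge\alpha(1-F(\tilde q))$, because $1-F$ is nonnegative and affine in each coordinate. ∎

Now let $S$ be the random set played by the Whittle index policy. Fix $z$, let $1,\dots,J$ be the arms with $W_n>z$, and evaluate $q$, $s_n$, and $D\triangleq1-F(q)$ at $a(z)$. Let $f_n=M-|S\cap\{1,\dots,n-1\}|$ be the number of plays left for arm $n$ and its successors. With $d_k$ evaluated as in Lemma A.1, put
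$$T_n\triangleq f_{J+1}+\sum_{k\in S,\ n\le k\le J}(1-a_k)d_k .$$
Then $T_1=M-\Gamma(z)$. We show by backward induction that
$$s_n\,\mathbb E[T_n\mid Y_1,\dots,Y_{n-1}]\le Df_n. \tag{9}$$
For $n=J+1$, this follows from $s_{J+1}=\mathbb P\{K=0\}\le D$. Let $n\le J$. If $f_n=0$, then $T_n=0$. The same is true if $q_n=1$, since then $M=\theta_n=a_n=1$. Otherwise arm $n$ is played with conditional probability $\theta_n$. The induction hypothesis and Lemma A.2 give
$$s_{n+1}\mathbb E[T_n\mid Y_1,\dots,Y_{n-1}]\le D\big(f_n-\theta_n+\theta_n(1-a_n)\big)=D(f_n-Mq_n)\le Df_n(1-q_n).$$
Dividing by $1-q_n$ proves (9).

For $n=1$, (9) says that $\mathbb E\Gamma(z)\ge MF(q)$. By Lemma A.1, $\mathbb E[\delta R(0)+\gamma\Phi(X(1))]\ge\Phi(x)$ for every $x$. Iterating gives $J^W\ge\Phi$. ∎

### A.3. Proof of Proposition 4.1

By (3) and (4), $R+(h-1)(Pv-v)(\lambda)\le W$ for every $\lambda\geq0$. Apply the Lagrangian bound from time one, using the $\lambda$ that attains $L(x)$. Since the set $S$ played by the Whittle index policy maximizes the sum of indices, we obtain
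$$J^*(x,y)\le\gamma L(x)+\delta\sum_{n\in S}W_n. \tag{10}$$
Fix $z$. Obtain $q'$ from $q$ by replacing $a_n$ with $P_na_n$ for those $n\in S$ with $W_n>z$. Put
$$A=\frac\delta M\,|\{n\in S:W_n>z\}|,\qquad B=\gamma\min\Big\{1,\sum_nq_n'\Big\},\qquad T=2A+B.$$
By (3), $\gamma\sum_n(q_n-q_n')\le A$. Since also $A\le\delta$, (10) is at most $M\int\min\{1,T\}\,dz$.

On the other hand, $J^W(x,y)\ge\delta\sum_SR_n+\gamma\mathbb E\Phi(x')$. In Lemma A.1, the terms containing $m_n$ telescope and turn $\gamma MF(q)$ into $\gamma MF(q')$. For $z<W_n$ we have $1-a_n\le\beta_n\le\gamma$ and $1-\mu_n\le\frac32B/\gamma$. Together with (8), this gives
$$2J^W(x,y)\ge M\int(T-3AB)\,dz.$$
As $A\le\delta$, we have $T-3AB\ge(1-3\delta)T$. We also have $T-3AB\ge\frac58\min\{1,T\}$: use $AB\le T^2/8$ when $T\le5/3$, and $AB\le\delta\gamma\le1/4$ otherwise. This proves the lower bound.

For the upper bound, let $M=1$. Arm 1 is always available and pays the same unknown amount at every play. That amount is $\delta(1+\epsilon)/p$ with prior probability $p$, and zero otherwise. Its index is $\delta(1+\epsilon)/(\delta+\gamma p)$, which exceeds one for small $p$. Arm 2 pays one, has $\theta_2=\epsilon$, and is available at time zero. The index policy starts with arm 1 and earns at most $\delta(1+\epsilon)+\epsilon$. Playing arm 2 once and arm 1 thereafter earns at least $\delta(1+\gamma)$. Let $\epsilon\to0$. ∎

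### A.4. Proof of Theorem 4.2

Fix a real $K\ge2$, and put $b_n=\theta_n/M$ and $\vartheta_n=\min\{1,Kb_n\}\ge b_n$. Redefine $s_n=\prod_{k<n}(1-\vartheta_ka_k)$, and let $t_n=\prod_{k>n}(1-\vartheta_ka_k)$ and $e_n=s_n\vartheta_na_n$. Apply Lemma A.1 with $\chi=0$ and
$$H=\frac MK(1-s_{N+1})=\frac MK\sum_ne_n,\qquad\mu_n=\frac{\vartheta_ns_n}{Kb_n},\qquad m_n=\mu_nt_n .$$
Since $H\ge(M/K)(1-e^{-U/M})$, we have $\Phi\ge L/(2K)$.

The $n$th term of $\Gamma(z)$ is $\mu_n[1-(1-a_n)t_n]$. Evaluating it at $a(z)$ can only lower it, and it vanishes if $W_n\le z$. With $f_n$ as above, let $p_n=\mathbb P\{f_n\ge1\}$. Then
$$\frac KM\,\mathbb E\Gamma(z)\ge\sum_np_n\vartheta_ns_n\big[a_n+(1-a_n)(1-t_n)\big].$$
We have $s_n(1-\vartheta_na_n)(1-t_n)=\sum_{j>n}e_j$. Checking the cases $\vartheta_n=1$ and $\vartheta_n=Kb_n$ shows that
$$\vartheta_n(1-a_n)\ge(b_n-\vartheta_na_n/K)(1-\vartheta_na_n).$$
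Moreover, $p_j\ge\mathbb Ef_j/M=1-\sum_{n<j}p_nb_n$, and $\sum_{j>n}e_j\le s_n$. Therefore
$$\frac KM\,\mathbb E\Gamma(z)\ge\sum_je_j\Big[p_j+\sum_{n<j}p_n\Big(b_n-\frac{\vartheta_na_n}K\Big)\Big]\ge\Big(1-\frac1K\Big)\sum_je_j .$$
Thus $\mathbb E[\delta R(0)+\gamma\Phi(X(1))]\ge(1-\delta/K)\Phi(x)$, and iteration gives
$$\Phi(x)\le2\delta\sum_t\gamma^t(1-\delta/K)^{-t}\,\mathbb ER(t).$$
Let $u=J^W/(M\bar R)\le1$. Apply Hölder's inequality with exponent $K/2$ and weights $\delta\gamma^t$. Because $(1-\delta/K)^{K/2}\ge1-\delta/2$ and $\delta\sum_t\gamma^t(1-\delta/2)^{-t}\le2$, we obtain $L\le8KM\bar R\,u^{1-2/K}$. Take $K=2\ln(e/u)$ if $u>0$, and $K=4$ otherwise. This proves the bound, as $16e<44$.

For the example, let $M=\bar R=1$, $T\ge2$, and $\theta=1/T$. Choose $N$ with $(1-\theta)^N\le1/T$. Take $N$ arms, available with probability $\theta$, that pay zero at their first $k=\lceil1/\delta\rceil$ plays and one afterwards. Their indices are at least $\beta^k$, which tends to $e^{-T}$ as $\gamma\nearrow1$. Add an always available arm that pays $e^{-T}/2$. Then $J^*\ge e^{-T}/2$, while for $\gamma$ near one the index policy earns at most $e^{-T}/(2T)$ from this arm.

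Let $\sigma_j$ be the first time before which $j$ of the $N$ arms have each been played $k$ times. Before $\sigma_j$, some set of $j$ arms had an available member in at least $jk$ periods. By the law of large numbers, as $\gamma\nearrow1$,
$$\delta\sigma_j\ge\frac j{1-(1-\theta)^j}-o_{\mathbb P}(1)\ge T+\frac{j-1}2-o_{\mathbb P}(1).$$
The second inequality holds because a Binomial$(j,\theta)$ variable conditioned to be positive has mean at least $1+\theta(j-1)/2$: on average, at least $(j-1)/2$ trials follow the first success.

The $N$ arms earn at most $\theta\sum_j\mathbb E\gamma^{\sigma_j}$, whose upper limit is at most $e^{-T}/(T(1-e^{-1/2}))$. Hence $J^W\le4e^{-T}/T$ for $\gamma$ near one. It follows that $J^*/J^W\ge T/8$. Since $u\ln(e/u)$ increases on $(0,1]$, we also get $J^W\ln(e/J^W)\le8e^{-T}\le16J^*$. ∎

### A.5. Proof of Theorem 5.1

Throughout, $M=1$, Condition 2.1 holds, and the Whittle index policy is used. Let $I_t$ be the index of the arm played at time $t$, or zero if none is available.

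We generate availability as follows. In each period, arm $n$ is independently *switched on* with probability $r_n$, left as it was with probability $\kappa_n$, and switched off otherwise. Starting from a stationary $Y(-1)$, this also applies at time zero. A *spell* begins whenever the arm is switched on, and lasts as long as it is left as it was. The switches are part of the history, although the policy sees only $Y$.

Define
$$\rho_n(x_n,w)\triangleq r_n\,\mathbb E\sum_{j<\tau_w}(\gamma\kappa_n)^j,\qquad\rho\triangleq\sum_n\rho_n,$$
$$g(x,w)\triangleq\int_w^\infty\Big[1-\prod_n\big(1-\omega_na_n(x_n,z)\big)\Big]dz .$$
Here $\rho$ is the rate at which new spells bring work above level $w$. It is nonincreasing and right-continuous in $w$. Since $\beta_n\ge\gamma\kappa_n$,
$$\omega_na_n\le r_n\ell_n\big(1-\mathbb E(\gamma\kappa_n)^{\tau_w}\big)=\rho_n. \tag{11}$$
For $w>0$, let $E_t(w)\triangleq\{I_t>w,\ \rho(X(t),I_t)\le1/2\}$. The first lemma shows that a play in $E_t(w)$ yields reward or adds surplus above level $w$. The second shows that such plays are frequent.

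**Lemma A.3.** *For each $w>0$ there is a bounded function $C\ge0$ of $(x,y)$ such that, with $C_t=C(X(t),Y(t))$ and $g_t=g(X(t),w)$,*
$$\mathbb E\big[2R(t)+\gamma C_{t+1}-C_t+(g_{t+1}-g_t)/\delta\big]\ge\tfrac w2\,\mathbb P(E_t(w)).$$

*Proof.* Consider policies for the arms other than $k$ that play at most one arm per period, and only available arms of index greater than $z$. Let $\nu_k(x,y,z)$ be the largest expected number of plays of such a policy, discounted by $\gamma\kappa_k$. Then $\varphi_k\triangleq\ell_k-\nu_k$ lies in $[0,\ell_k]$, is nondecreasing in $z$, and does not depend on the state of arm $k$. Put
$$C(x,y)\triangleq\sum_ky_k\int_w^\infty a_k(x_k,z)\varphi_k(x,y,z)\,dz .$$

Condition on the state $(x,y)$ at time $t$, and let primes denote values at time $t+1$. If no arm is available, there is nothing to prove. Let arm $n$ be played. Each available arm $k$ remains available with probability at least $\kappa_k$, independently of the other transitions.

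Suppose $k\ne n$ is available and $z<W_k$. Playing $n$ is then allowed in the definition of $\nu_k$, so $\nu_k\ge1+\gamma\kappa_k\mathbb E\nu_k'$. Equivalently, $\varphi_k\le\gamma\kappa_k\mathbb E\varphi_k'$. Thus arms other than $n$ contribute nonnegatively to $\gamma\mathbb EC'-C$.

Now drop the subscript $n$. Idling is allowed in the definition of $\nu$, so $\varphi\le1+\gamma\kappa\mathbb E\varphi'=1+(\ell-1)m_1$, where $m_1(z)=\mathbb E\varphi'(z)/\ell$. Let $m_2(z)=\prod_{k\ne n}(1-\omega_ka_k(z))$. By (1) and (5),
$$\mathbb E\big[\gamma C'-C+(g'-g)/\delta\big]\ge-R+(h-1)\int_w^\infty m(z)(Pa-a)(z)\,dz,$$
where $m=[(\ell-1)m_1+h(0)m_2]/(h-1)$ is a convex combination of $m_1$ and $m_2$. It is nondecreasing and lies in $[0,1]$.

If $W\le w$, the integral is nonnegative. If $W>w$, then $Pa-a$ is nonpositive below $W$ and nonnegative above it. By (3) and (4), the last term is at least
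$$m(W)\big[(W-R)-(W-w)\big]\ge m(W)w-R .$$
It remains to show that $m(W)\ge1-\rho(x,W)$. For $m_2$ this follows from (11).

For $m_1$, note that every arm $k$ of index greater than $W$ is unavailable at time $t$. Each play counted by $\nu'(W)$ therefore lies in a spell of such an arm that begins at some time $t+1+s$. The $(j+1)$st play in that spell has weight at most $(\gamma\kappa)^s\gamma^j$. It requires that the spell last more than $j$ periods and that $j<\tau_W$ for arm $k$ started from $x_k$. Summing over $k$, $s$, and $j$ gives $\mathbb E\nu'(W)\le\ell\rho(x,W)$. ∎

**Lemma A.4.** *For $w>0$ and $\gamma\le\gamma'<1$,*
$$\sum_t\gamma'^t\,\mathbb E\min\{1,\rho(X(t),w)\}\le33\sum_t\gamma'^t\,\mathbb P(E_t(w)).$$

*Proof.* Given $x$, we choose sets of states $\mathcal T_n$ and a set of *candidate* arms. Let $\tilde\rho_n$ be defined like $\rho_n$, with the exit time from $\mathcal T_n$ in place of $\tau_w$.

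If $\rho(x,w)\le1/4$, let $\mathcal T_n=\{W_n>w\}$ and let all arms be candidates. Otherwise put $z_0=\inf\{z:\rho(x,z)\le1/8\}>w$. Let $\mathcal T_n=\{W_n\ge z_0\}$ for $n\le j$ and $\mathcal T_n=\{W_n>z_0\}$ for $n>j$. As $j$ goes from $0$ to $N$, the sum $\sum_n\tilde\rho_n$ rises from $\rho(x,z_0)\le1/8$ to $\rho(x,z_0-)\ge1/8$. Choose the least $j\ge1$ for which it is at least $1/8$. Then $\sum_{n\ne j}\tilde\rho_n\le1/8$. If $\tilde\rho_j\ge1/8$, let $j$ be the only candidate. Otherwise let all arms be candidates.

Discard candidates with $x_k\notin\mathcal T_k$, for which $\tilde\rho_k=0$. In all cases,
$$\sum_{k\text{ candidate}}\tilde\rho_k\ge\tfrac18\min\{1,\rho(x,w)\},\qquad\sum_{n\ne k}\tilde\rho_n\le\tfrac14\ \text{ for each candidate }k.$$

A *trial* at time $t$ makes these choices for $x=X(t)$, before the switches at time $t$ are revealed. If some candidate is switched on, let $k$ be the smallest one. The trial's *episode* is the longest run of periods $s=t,t+1,\dots$ during which this spell lasts, $X_k(s)\in\mathcal T_k$, and
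$$Q(s)\triangleq\sum_{n\ne k}\tilde\rho_n(X_n(s))\le\tfrac12 .$$
If no candidate is switched on, the episode is empty.

During an episode the played arm $n$ is in $\mathcal T_n$, by the index rule and the tie-breaking rule. Hence $I_s>w$ and $\rho(X(s),I_s)\le Q(s)$, so $E_s(w)$ holds.

We have $P_n\tilde\rho_n\le\tilde\rho_n$ on $\mathcal T_n$. Therefore, given the state sequence and the switches of arm $k$, the process $Q$ stopped at the end of the episode is a nonnegative supermartingale. With probability at least $1/2$ it never exceeds $1/2$. In that case the episode is at least as long as the smaller of the spell length and the exit time of arm $k$ from $\mathcal T_k$. Given $k$, its expected length, discounted to time $t$, is thus at least $\tilde\rho_k/(2r_k)$.

If the probability that some candidate is switched on is at least $1/2$, the expected discounted length is at least $1/2$. Otherwise each candidate $k$ is the only one switched on with probability at least $r_k/2$. In both cases the expected discounted length is at least $\min\{1,\rho(x,w)\}/32$.

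Start a trial at time zero. After a trial at time $t$ whose episode has length $i\ge0$, start the next at $t+i+1$. The trial times contribute to the left side of the lemma at most $32$ times the expected discounted time spent in episodes. Every other time immediately follows a period of an episode, so those times contribute at most that amount once more. ∎

**Lemma A.5.** *For $w>0$, we have $\delta\sum_t\gamma^t\,\mathbb P\{I_t>w\}\ge\frac12(1-e^{-U(x,w)})$.*

*Proof.* Fix $t$. For $s\le t$, let
$$F_s=1-\prod_n\Big(1-\mathbb P\{Y_n(t)=1\mid Y_n(s)\}\,a_n(X_n(s),w)\Big).$$
Then $F_t\le1_{\{I_t>w\}}$ and $\mathbb EF_0\ge1-e^{-U(x,w)}$. Given the history, the factors move independently, and those of unplayed arms keep their means. If arm $n$ is played at time $s<t$, then by (3) the conditional mean of $F_{s+1}-F_s$ is at least
$$-1_{\{I_s>w\}}\,\mathbb P\{Y_n(t)=1\mid Y_n(s)=1\}/(h_n-1).$$
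Sum over $s<t$, multiply by $\delta\gamma^t$, and sum over $t$. The claim follows from $\sum_{t>s}\gamma^t\mathbb P\{Y_n(t)=1\mid Y_n(s)=1\}=\gamma^s(h_n-1)$. ∎

For the next two lemmas, assume $\gamma\ge1/2$. Write $L$ for the bound (7) at the initial state, and fix $\lambda\le L$ attaining it. For any state $(x,y)$, put
$$V_n\triangleq\delta h_n(y_n)v_n(x_n,\lambda),\qquad\Lambda_k\triangleq\lambda+\sum_{n\ne k}V_n .$$
Let $\eta_k=h_k(y_k)$ if $\delta h_k(y_k)\ge1/8$, and $\eta_k=h_k(0)$ otherwise. In both cases $\delta\eta_k\ge\omega_k$.

**Lemma A.6.** *If $w>112\Lambda_k$, then arm $k$ contributes at least $\delta\eta_kv_k(x_k,w)/1056$ to $J^W(x,y)$.*

*Proof.* Drop the subscript $k$. Until the last paragraph, condition on the entire state sequence $\xi$ of arm $k$. Let $O_t$ be the event that another arm is played at time $t$ with index greater than $w$, and let $D=\sum_t\gamma^t\mathbb P(O_t)$.

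Consider $G_t=\sum_{n\ne k}h_n(Y_n(t))\int_\lambda^wa_n(X_n(t),z)\,dz\ge0$. By (1), unplayed arms contribute nonpositively to the conditional mean of $\gamma G_{t+1}-G_t$. By (3) and (4), a played arm $n\neq k$ contributes $\lambda-w$ if $W_n>w$, and at most $W_n-(W_n-\lambda)^+\le\lambda$ otherwise. Summing over time gives $\delta wD\le\lambda+\delta G_0\le\Lambda_k$. Hence
$$\delta D\le1/112. \tag{12}$$

Call a period *blocked* if arm $k$ is available, is not played, and has so far been played fewer than $\tau_w$ times. A blocked period $t$ satisfies $O_t$. Let $t_j$ be the time of the $(j+1)$st play of arm $k$. We claim that
$$\frac\eta{16}\le\frac{j\eta}h+h\,\mathbb E\gamma^{t_j},\qquad j<\tau_w. \tag{13}$$
Each available period before $t_j$ is either blocked or one of at most $j$ plays. The available periods from $t_j$ onwards have expected discounted number $h\,\mathbb E\gamma^{t_j}$.

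*Case 1: $\delta h(y)\ge1/8$.* The available periods have expected discounted number $\eta$. The first of them has expected discount $\eta/h$, so the $j$ plays contribute at most $j\eta/h$. By (12), the blocked periods contribute at most $D\le\eta/14$. This proves (13).

*Case 2: $\delta h(y)<1/8$.* Let $\sigma$ be the first time arm $k$ is unavailable. Then $\mathbb E\gamma^\sigma\ge1-\delta h(y)\ge7/8$. Count only the available periods $t>\sigma$, with weight $\gamma^{2t}$. Their expected total weight is
$$\mathbb E\gamma^{2\sigma}\,\frac{\gamma^2r}{(1-\gamma^2)(1-\gamma^2\kappa)}\ge\frac34\cdot\frac{\gamma\,h(0)}{2(1+\gamma)}\ge\frac\eta8 .$$
The $j$ plays again contribute at most $j\eta/h$. It remains to bound the blocked weight by $\eta/16$. We use the charging argument for greedy matching [9].

Suppose $Y_k(t-1)=0$. From time $t$, run two copies of the system with the same state sequences and the same availabilities of the other arms. Arm $k$ is always available in the first copy and never available in the second. In a blocked period $t'$, the first copy makes some play of an arm $n\ne k$. That play, and all plays of $n$ since time $t$, have index greater than $w$. Either the second copy made the same play before $t'$, or arm $n$ is available there at $t'$ with index greater than $w$. Charge $t'$ to the time of that play in the first case, and to $t'$ itself in the second. The event $O$ holds in the second copy at each charged time, and no time is charged more than twice. So, in every interval $[t,t+s]$, the first copy has at most twice as many blocked periods as the second has occurrences of $O$. The same comparison holds with any nonincreasing weights.

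Put $p=r+\kappa$. The actual system follows the first copy up to time $t+s$ on an event of probability $rp^s$, and the second on an event of probability $(1-r)^{s+1}$. These events are independent of the copies. The expected blocked weight in a run of availability beginning at $t$ is therefore at most
$$2r\sum_{s\ge0}\gamma^{2t+2s}p^s(1-r)^{-s-1}\,\mathbb P(O_{t+s}).$$
Since $\omega=\gamma r/(1-\gamma p+\gamma r)<1/8$ and $\gamma\ge1/2$, we have $r\le\frac27(1-\gamma p)$ and $r/(1-\gamma p)\le\frac{16}7\omega$. Use $\gamma^{2t+2s}\le\gamma^{t+s}\gamma^s$ and sum over $t$. By (12), the total blocked weight is at most
$$\frac{2rD}{1-r-\gamma p}\le7\omega D\le\frac\eta{16}.$$
This proves (13).

By (13), $\mathbb E[\gamma^{t_j}\mid\xi]\ge\eta/(32h)$ whenever $j\le h/32$ and $j<\tau_w$. We finish with a truncation argument of the kind used in [2, 7]. By Condition 2.1, $e_j=\mathbb E[R(\xi_j)1_{\{j<\tau_w\}}]$ is nonincreasing. Hence
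$$hv(x_k,w)\le\sum_j\beta^je_j\le33\sum_{j\le h/32}e_j .$$
The contribution of arm $k$ is at least $\frac{\delta\eta}{32h}\sum_{j\le h/32}e_j\ge\delta\eta\,v(x_k,w)/1056$. ∎

**Lemma A.7.** *Let $L_t=(1+2\delta t)L$. At the state $(X(t),Y(t))$,*
$$\mathbb E\Big[\lambda+\sum_nV_n\Big]\le L_t,\qquad\mathbb E\sum_kV_k\Lambda_k\le L_t^2 .$$

*Proof.* Fix $t$. For $s\le t$, let $Z_n(s)=\delta\,\mathbb E[h_n(Y_n(t))\mid Y_n(s)]\,v_n(X_n(s),\lambda)$. Then $Z_n(t)=V_n$. The $Z_n(0)$ are independent, and $\lambda+\sum_n\mathbb EZ_n(0)=L$. Given the history, the $Z_n$ move independently, and only that of the played arm can change its mean.

For that arm, (2) and (5) give $(h-1)(Pv-v)\le\lambda+v-R\le\lambda$. Since $\kappa\ge0$, (1) gives $\mathbb E[h(Y(t))\mid Y(s)=1]\le(h-1)/\gamma$ for $s<t$. So its mean rises by at most $2\delta L$, and $\mathbb E[\lambda+\sum_nZ_n(s)]\le L_s$.

The expression $\sum_kZ_k(\lambda+\sum_{n\ne k}Z_n)$ is affine in each $Z_n$, with partial derivatives between $0$ and $2(\lambda+\sum_nZ_n)$. Its mean is at most $L^2$ at time zero, and rises at step $s$ by at most $4\delta LL_s\le L_{s+1}^2-L_s^2$. ∎

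We now prove the theorem. We may assume $L>0$. Below, $c_i$ and $C_i$ are positive absolute constants.

*Small discount factors.* Suppose $\gamma<1/2$. For $z<W$ we have $a(z)\ge1-\beta\ge\delta$, so $R\ge\delta W$ by (5). Also $\mathbb P\{I_0>z\}\ge1-e^{-U(x,z)}\ge\frac12\min\{1,U(x,z)\}$. Hence $J^W\ge\delta^2\mathbb EI_0\ge L/8$. From now on, $\gamma\ge1/2$.

*Large surplus at high levels.* Suppose $\sum_k\theta_kv_k(x_k,225L)\ge L/2$. At time zero, $\Lambda_k$ is independent of $Y_k(0)$ and has mean at most $L$. Thus $112\Lambda_k<225L$ with probability at least $1/2$.

We also have $\mathbb E[\delta\eta_k]\ge\theta_k/2$. Indeed, if $\delta\ell_k\le1/2$, then $\omega_k=\theta_k(1-\delta\ell_k)\ge\theta_k/2$. Otherwise $\delta\eta_k\ge1/2$ whenever $Y_k(0)=1$. Summing Lemma A.6 over $k$ gives $J^W\ge L/(8\cdot1056)$.

*The remaining case.* Now $\int_{225L}^\infty U<L/2$. By (7), $\int_{L/4}^{225L}\min\{1,U\}\ge L/4$, and so $U(x,L/4)\ge1/900$.

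Let $\gamma'=132/(132+\delta)\ge\gamma$. For a process $Z$, write $\langle Z\rangle=(1-\gamma')\sum_t\gamma'^t\mathbb EZ_t$. Define
$$B(w)\triangleq264\langle R\rangle+\langle g(X,w)\rangle .$$
We average Lemma A.3 with these weights. Since $C\ge0$ and $\gamma\le\gamma'$, we have $\langle\gamma C_{t+1}-C_t\rangle\le0$. Also $\langle g_{t+1}-g_t\rangle=(\delta/132)(\langle g\rangle-g_0)$. It follows that
$$66\,w\,\langle1_{E(w)}\rangle\le B(w). \tag{14}$$
The function $B$ is Lipschitz. By (11), Lemma A.4, and (14), for almost every $w$,
$$-wB'(w)\le w\,\langle\min\{1,\rho(X,w)\}\rangle\le33\,w\,\langle1_{E(w)}\rangle\le\tfrac12B(w).$$
Hence $\sqrt w\,B(w)$ is nondecreasing.

Next, $1_{\{I_t>w\}}\le1_{E_t(w)}+2\min\{1,\rho(X(t),w)\}$. So Lemma A.4 and (14) give $w\langle1_{\{I>w\}}\rangle\le2B(w)$. As $1-\gamma'\ge\delta/133$, Lemma A.5 at $w=L/4$ bounds $B(L/4)$ below by an absolute multiple of $L$. Therefore
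$$B(w)\ge c_1L^{3/2}w^{-1/2},\qquad w\ge L. \tag{15}$$

For an upper bound, use $g(x,w)\le\sum_k\omega_kv_k(x_k,w)$ with $w\ge L$. By Lemma A.6, the arms with $w>112\Lambda_k$ contribute at most $1056\,J^W(x,y)$ to this sum. Each other arm contributes at most $V_k\le112V_k\Lambda_k/w$. Since $\gamma/\gamma'\le1-\delta/2$,
$$\langle J^W(X,Y)\rangle\le\frac{\delta}{1-\gamma/\gamma'}\langle R\rangle\le2\langle R\rangle .$$
Moreover, $\langle L_t^2\rangle$ is at most an absolute multiple of $L^2$. Lemma A.7 now gives
$$B(w)\le C_1\big(\langle R\rangle+L^2/w\big),\qquad w\ge L. \tag{16}$$
Take $w$ to be a sufficiently large absolute multiple of $L$ in (15) and (16). This yields $\langle R\rangle\ge c_2L$.

It remains to return to the discount factor $\gamma$. Divide time into blocks of length $b=\lceil1/\delta\rceil$, numbered from zero. We have $\gamma^b\ge1/8$. By (6) and Lemma A.7, the rewards in block $i$ satisfy
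$$\delta\sum_{ib\le t<(i+1)b}\mathbb ER(t)\le8L_{ib}\le8(1+4i)L .$$
Since $1-\gamma'\le\delta$ and $\gamma'^{\,ib}\le e^{-i/133}$, there is an absolute $i_0$ such that the blocks $i\ge i_0$ contribute at most $c_2L/2$ to $\langle R\rangle$. On the earlier blocks, $\delta\gamma^t\ge8^{-i_0}(1-\gamma')\gamma'^t$. Therefore $J^W(x)\ge8^{-i_0}c_2L/2$. ∎
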